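\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}

\title{The Exact Phase Transition for Common Features\\ in the Bulk of Two Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
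Two data sources can share eigenvectors that are spikes in neither of them. We determine exactly how well such a common feature can be estimated when two $p\times p$ Gaussian covariance matrices share their eigenvectors and the eigenvalue pairs fill a planar region with density $\rho$. For a feature with eigenvalues $(\lambda_1,\lambda_2)$ and sample sizes $n_1,n_2$, let $R$ be the limit of $\pi\lambda_1\lambda_2\rho(\lambda_1,\lambda_2)\,p\log p/\sqrt{n_1n_2}$. The best attainable squared overlap with the feature converges to $(1-3R/2)_+^{2/3}$. Thus there is a sharp threshold at $R=2/3$, with a critical exponent different from that of spiked models. The impossibility result covers all estimators, and all lists of $\exp(p^{o(1)})$ guesses. When the eigenvalues are known, the limit is attained to any fixed accuracy by one singular value decomposition of an explicit matrix of size $O(p)$. When they are unknown, it is attained to any fixed accuracy by a list computed in polynomial time.
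\end{abstract}

\section{Introduction}\label{sec:intro}

Principal component analysis is often applied to several related populations at once. The populations may have the same principal directions and differ in the variance that each direction carries. This is the common principal component model of \citet{flury84}. In fixed dimension its directions can be estimated efficiently by maximum likelihood \citep{flury86}. In high dimension, the first question is which of them can be estimated at all.

Most work on this question assumes a low-rank signal. \citet{shi} separate shared from client-specific components, and \citet{yoon} pool two spiked covariance matrices with a partially shared subspace. Our starting point is the work of \citet{li}. They call an eigenvector of every source a \emph{common feature}, and they locate the common features by matching sample eigenvectors between pairs of sources. Their theory requires each feature to be a separated spike in every source, since inner products between bulk sample eigenvectors vanish. For signals of finite rank, exact thresholds and overlaps are known for one source \citep{bbp,paul} and for several \citep{baharav,yang}.

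A second line of work allows all $p$ directions to be common, which makes the problem one of noisy joint diagonalization. \citet{he} analyze a randomized algorithm for this task. \citet{bi} study the related problem of independent component analysis in several environments, where the sample complexity can fall from quadratic to linear in the dimension. Exact limits are much harder to obtain at full rank, because the unknown basis has of order $p^2$ parameters. For related factorization models, the phase diagram rests largely on numerical and statistical-physics arguments \citep{barbier}. We know of no earlier exact threshold or optimal overlap for a common feature inside the bulk.

We obtain both for two sources. Suppose that the eigenvalue pairs have a density $\rho$, and that the target has eigenvalues $(\lambda_1,\lambda_2)$. Then the optimal squared overlap converges to
\begin{equation}\label{eq:main}
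q(R)=\Bigl(1-\frac{3R}{2}\Bigr)_+^{2/3},
\qquad
R=\lim\frac{\pi\lambda_1\lambda_2\,\rho(\lambda_1,\lambda_2)\,p\log p}{\sqrt{n_1n_2}} .
\end{equation}
Neighbouring eigenvalues within either source are only about $1/p$ apart, yet of order $p\log p$ observations suffice.

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item We construct a multiscale spectral estimator and compute its limiting overlap. The limit tends to $q(R)$ as the number of scales grows. With a single scale it is only $(1-2R)/(1-R)$, for $R<1/2$.
\item We prove that no estimator exceeds $q(R)$, even if it knows all the eigenvalues and may return $\exp(p^{o(1)})$ guesses. Hence there is no statistical--computational gap.
\item We identify the recoverable part of the joint spectrum. A feature has a positive limiting overlap exactly when the density of log-eigenvalue pairs at its location is below an explicit level.
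\end{enumerate}

Several ingredients have precedents. The lower bound is a higher-order information inequality in the sense of \citet{bhat}. It is combined with rotation equivariance, which \citet{wahl} used to obtain lower bounds for eigenspaces. \citet{sohn} use orthogonal expansions to find sharp thresholds for low-degree estimators; here equivariance makes the expansion apply to every estimator. The single-scale estimator is a version of the spectral localizer of \citet{loring}, which for two matrices reduces to their complex combination \citep{debonis}. Our resolvent analysis is a discrete form of the martingale flow of \citet{vsw}. Summation over logarithmically many scales is familiar from weakly coupled two-dimensional stochastic equations, where an exponent $2/3$ also occurs \citep{cgt}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:method} constructs the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{app}.

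\section{Model Setup for Two Sources}\label{sec:model}

We observe $X_k\in\R^{p\times n_k}$ for $k=1,2$, with sample covariance matrices $S_k=X_kX_k^\top/n_k$. The population covariance matrices are
\[
\Sigma_k=\sum_{i=1}^p\lambda_{ki}u_iu_i^\top ,
\]
where the orthogonal matrix $U=[u_1,\dots,u_p]$ is unknown. The eigenvalues are not ordered. The target $u_1$ can therefore be any common feature, and it may occupy different positions in the two spectra.

\begin{definition}[Offsets]
The \emph{offset} of feature $i$ from the target is the vector $d_i\in\R^2$ with coordinates
\[
d_{ik}=\sqrt{n_k}\,\bigl(\lambda_{ki}/\lambda_{k1}-1\bigr).
\]
For $i\ge2$ we assume $d_i\neq0$. Its \emph{direction} is $e_i=d_i/|d_i|$, and its \emph{scale} $s_i$ is defined by $|d_i|^2=p^{s_i}$. We write $\delta=\min_{i\ge2}|d_i|$.
\end{definition}

For a feature with eigenvalues near those of the target, $|d_i|^2$ is approximately the Fisher information for rotating $u_1$ towards $u_i$. An estimator is a unit vector $\hat u=\hat u(X_1,X_2)$, and its accuracy is the squared overlap $\langle\hat u,u_1\rangle^2$. We seek the limit of
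\[
q_p=\sup_{\hat u}\ \inf_U\ \E\langle\hat u,u_1\rangle^2 ,
\]
where $\hat u$ may depend on the eigenvalues. When the eigenvalues are unknown, the features carry no labels. We then consider lists of unit vectors, and score a list by its best overlap with $u_1$.

\section{Methodology}\label{sec:method}

\subsection{A Nested Family of Antisymmetric Matrices}

For $x\in\R^2$, let $\Gamma^{(0)}(x)$ be the $1\times1$ zero matrix. Define matrices of size $4^\ell$ recursively by
\begin{equation}\label{eq:tower}
\Gamma^{(\ell)}(x)=
\begin{pmatrix}
\Gamma^{(\ell-1)}(x)&0&x_1I&x_2I\\
0&0&-x_2I&x_1I\\
-x_1I&x_2I&0&0\\
-x_2I&-x_1I&0&0
\end{pmatrix}
=x_1\Gamma^{(\ell)}_1+x_2\Gamma^{(\ell)}_2 .
\end{equation}
These matrices are antisymmetric. They are invertible when $\ell\ge1$ and $x\ne0$. Each contains its predecessors as upper left corners.

\medskip\noindent\textbf{Example.} The matrix $\Gamma^{(1)}(x)$ is a real form of the complex number $x_1+\mathrm ix_2$. Substituting the standardized matrices $S_k$ for the $x_k$ leads to a shifted complex combination of $S_1$ and $S_2$. Its population version has the eigenvalues $d_{i1}+\mathrm id_{i2}$. These are spread over a plane, so they are far better separated than the eigenvalues of either source. This combination is not optimal, because it picks up a second-order noise term that can be avoided. Each further level of \eqref{eq:tower} removes that term on one range of scales; see \eqref{eq:z1}.

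\subsection{Estimation of a Common Feature}\label{sec:est}

Fix a depth $L\ge1$. Put $m=4^L$ and $\Gamma=\Gamma^{(L)}$, and let $\beta$ be the first coordinate vector of $\R^m$.

\medskip\noindent\textbf{Step 1.} Set $\delta_\ell=\delta\,p^{(\ell-1)/(2L)}$ for $1\le\ell\le L$. Let $\Delta$ be the $m\times m$ diagonal matrix with $\Delta_{11}=0$ and $\Delta_{jj}=\delta_\ell$ for $4^{\ell-1}<j\le4^\ell$.

\medskip\noindent\textbf{Step 2.} Compute the $m\times m$ matrices $H_1=(\Delta+\delta\beta\beta^\top)^{-1}$ and $H_i=(\Delta+\Gamma(d_i))^{-1}$ for $i\ge2$. The bias-corrected coefficients are
\[
A_k=\Gamma_k\bigl(I-n_k^{-1/2}g_k\Gamma_k\bigr)^{-1},
\qquad
g_k=\sum_{i=1}^p\frac{\lambda_{ki}}{\lambda_{k1}}H_i .
\]

\noindent\textbf{Step 3.} Form the $mp\times mp$ matrix
\begin{equation}\label{eq:M}
\widehat M=\Delta\otimes I_p+\sum_{k=1}^2\sqrt{n_k}\,\bigl(A_k\otimes S_k/\lambda_{k1}-\Gamma_k\otimes I_p\bigr).
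\end{equation}
Take a right singular vector for its smallest singular value. The estimator $\hat u^{(L)}$ consists of the first $p$ coordinates of this vector, normalized to unit length.

\medskip
If a step is undefined, we return an arbitrary unit vector. For fixed $L$, the procedure requires one singular value decomposition of size $O(p)$.

\subsection{Unknown Eigenvalues}\label{sec:list}

The matrix \eqref{eq:M} has the form $B_0\otimes I_p+B_1\otimes S_1+B_2\otimes S_2$, so the eigenvalues enter only through $3m^2$ numbers. Let each entry of $B_0,B_1,B_2$ range over the multiples of $1/n_1$ in $[-n_1,n_1]$. For every choice, extract a unit vector as in Step~3. The resulting list $\mathcal V_L$ depends only on the data. For fixed $L$ it has polynomial size and is computed in polynomial time.

\section{Asymptotic Properties}\label{sec:theory}

\subsection{Preliminaries}

\begin{assumption}\label{a1}
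The columns of $X_1$ and $X_2$ are independent, and those of $X_k$ have law $N(0,\Sigma_k)$. All eigenvalues lie in $[\tau,1/\tau]$ for a constant $\tau>0$.
\end{assumption}

\begin{assumption}\label{a2}
As $p\to\infty$, the ratios $n_k/(p\log p)$ stay bounded away from $0$ and $\infty$.
\end{assumption}

\begin{assumption}\label{a3}
Let $\nu_p$ be the measure that puts mass $|d_i|^{-2}$ at $(s_i,e_i)$ for each $i\ge2$. For some $R\in(0,\infty)$, $\nu_p$ converges weakly to $R$ times the uniform distribution on $[0,1]\times\mathbb S^1$.
\end{assumption}

\begin{remark}
Assumption~\ref{a3} describes eigenvalue pairs that are spread evenly around the target. Lemma~\ref{lem:iid} verifies it for pairs drawn from a density, with $R$ as in \eqref{eq:main}. The assumption gives $\sum_{i\ge2}|d_i|^{-2}\to R$. Since the limit measure has no atoms, $\delta\to\infty$. Since it charges every neighbourhood of $s=0$, $\delta=p^{o(1)}$.
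\end{remark}

\subsection{Limiting overlap of the estimator}

\begin{theorem}\label{th1}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold with $R<2/3$. For every sufficiently large fixed $L$ there is a number $q_L(R)$ such that, uniformly in $U$,
\[
\langle\hat u^{(L)},u_1\rangle^2=q_L(R)+o_P(1),
\qquad
\max_{v\in\mathcal V_L}\langle v,u_1\rangle^2\ge q_L(R)-o_P(1).
\]
Moreover,
\[
\lim_{L\to\infty}q_L(R)=(1-3R/2)^{2/3}.
\]
If $R<1/2$, the first display also holds for $L=1$, with $q_1(R)=(1-2R)/(1-R)$.
\end{theorem}

\subsection{Optimality and the phase transition}

\begin{theorem}\label{th2}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold and that $U$ is Haar distributed. Let $\mathcal V$ be any list of at most $\exp(p^{o(1)})$ unit vectors, computed from the data and the eigenvalues. Then
\[
\limsup_{p\to\infty}\ \E\max_{v\in\mathcal V}\langle v,u_1\rangle^2\le(1-3R/2)_+^{2/3}.
\]
Together with Theorem~\ref{th1}, this gives $q_p\to q(R)$ for every $R\in(0,\infty)$.
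\end{theorem}

\begin{corollary}\label{cor}
Let the pairs $(\lambda_{1i},\lambda_{2i})$ be known and i.i.d., with a bounded and almost everywhere continuous density $\rho$. Let $U$ be Haar distributed and independent of them. Suppose that Assumptions~\ref{a1} and~\ref{a2} hold and that $\sqrt{n_1n_2}/(p\log p)\to\alpha$. Then
\[
\sup_{\hat u_1,\dots,\hat u_p}\ \frac1p\sum_{i=1}^p\E\langle\hat u_i,u_i\rangle^2
\ \longrightarrow\
\int\Bigl(1-\frac{3\pi\lambda_1\lambda_2\,\rho(\lambda)}{2\alpha}\Bigr)_+^{2/3}\rho(\lambda)\,d\lambda .
\]
\end{corollary}

\begin{remark}
The factor $\lambda_1\lambda_2\rho(\lambda)$ is the density of the log-eigenvalue pairs. If these pairs are uniform on a square of side $w$, the threshold is
\[
\sqrt{n_1n_2}=\frac{3\pi}{2w^2}\,p\log p .
\]
For a nonuniform density, features in sparse regions become recoverable before those in dense regions.
\end{remark}

\begin{remark}
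The fixed-dimensional mean squared error in \citet{flury86} is
\[
\sum_{i\ge2}\Bigl\{\sum_kn_k\frac{(\lambda_{ki}-\lambda_{k1})^2}{\lambda_{ki}\lambda_{k1}}\Bigr\}^{-1},
\]
which tends to $R$ under our assumptions. It is the first term of $1-q(R)=R+R^2/4+\cdots$. At the threshold, $q$ vanishes with exponent $2/3$, whereas the squared overlap in the spiked model vanishes linearly \citep{paul}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

A common feature of two sources need not be a spike in either one to be recoverable. We found the exact threshold for its recovery and the exact optimal overlap, and showed that a spectral method approaches this overlap. The results are limits for Gaussian data. We give no convergence rate, and convergence is likely to be slow, since the number of scales is logarithmic in $p$. With unknown eigenvalues we obtain a list, and reducing it to one vector per feature remains open. The identities behind Theorem~\ref{th2} hold for any number of sources, so they may also help to determine the exact overlap for three or more.

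\appendix
\section{Proofs}\label{app}

\subsection{Notation}

After rescaling each source, we assume $\lambda_{k1}=1$. We write $n=n_1$. Constants $C$ may depend on $L$ and on the constants in the assumptions. The operator, Frobenius and Schatten norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_j$.

We view an $mp\times mp$ matrix $N$ as an $m\times m$ array of $p\times p$ blocks. Then $\Tr N$ is the $m\times m$ matrix of block traces, and $N^\sharp$ is obtained by transposing each block in place. As $m$ is fixed, $\|\Tr N\|\le C\|N\|_1$, and $\sharp$ changes each of the above norms by a bounded factor. In products, $X\in\R^{m\times m}$ stands for $X\otimes I_p$, a $p\times p$ matrix $\Sigma$ stands for $I_m\otimes\Sigma$, and an observation $x\in\R^p$ stands for $I_m\otimes x$.

Let $J_\ell(e)$ be $\Gamma^{(\ell)}(e)^{-1}$, padded with zeros to the required size. With $e$ uniform on $\mathbb S^1$, define
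\[
\cG_\ell(X)=\E_e\,J_\ell(e)XJ_\ell(e)^\top,\qquad
\cS^{(\ell)}(X)=\sum_{k=1}^2\Gamma^{(\ell)}_kX\Gamma^{(\ell)\top}_k ,
\]
and put
\[
\cT=\frac RL\sum_{\ell=1}^L\cG_\ell,\qquad \cS=\cS^{(L)},\qquad \cR=\sum_{a\ge0}(\cT\cS)^a .
\]
All these maps are positive combinations of maps $X\mapsto NXN^\top$. The norm of such a map is comparable to the trace of its value at $I$. Series of them can therefore be rearranged and compared like series of nonnegative numbers.

\subsection{Auxiliary lemmas and their proofs}

Lemmas~\ref{lem:blocks}--\ref{lem:res} are used for Theorem~\ref{th1}, Lemmas~\ref{lem:path} and~\ref{lem:bessel} for Theorem~\ref{th2}, and Lemma~\ref{lem:iid} for Corollary~\ref{cor}.

\begin{lemma}\label{lem:blocks}
Under Assumption~\ref{a3}, $\|H_1\|=1/\delta$ and $\|H_i\|\le C/|d_i|$ for $i\ge2$. Moreover, $\sum_iH_iXH_i^\top\to\cT(X)$ for every $X$.
\end{lemma}

\begin{proof}
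The sum of a positive semidefinite matrix $Y$ and an invertible antisymmetric matrix $Z$ is invertible. Indeed, $(Y+Z)v=0$ gives $v^\top Yv=0$, hence $Yv=0$ and $Zv=0$. Thus
\[
|d_i|H_i=(\Delta/|d_i|+\Gamma(e_i))^{-1}
\]
exists. Take any sequence of pairs $(p,i)$ with $i\ge2$. Along a subsequence, $e_i\to e$ and each $\delta_\ell/|d_i|$ converges in $[0,\infty]$. Let $\ell$ be the largest index with a finite limit; it exists because $\delta_1\le|d_i|$. The diagonal entries beyond position $4^\ell$ diverge. By the Schur complement formula, $|d_i|H_i$ converges to $(Y+\Gamma^{(\ell)}(e))^{-1}$ padded with zeros, where $Y\succeq0$ is the limit of the corner of $\Delta/|d_i|$. This proves the uniform bound.

The same argument, with $Y=0$, gives $|d_i|H_i-J_\ell(e_i)\to0$ uniformly for $s_i$ in a compact subset of $((\ell-1)/L,\ell/L)$. Now integrate against $\nu_p$. Small neighbourhoods of the points $\ell/L$ have small limiting mass, and $H_1\to0$.
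\end{proof}

In particular, $\|g_k\|\le C\sqrt p=o(\sqrt n)$ by the Cauchy--Schwarz inequality. So $A_k$ is well defined and bounded for large $p$.

\begin{lemma}\label{lem:rec}
There is a power series $f(h)=1+\frac32h+\cdots$, convergent for $0\le h<1/2$, with the following property. Set $h_1=R/L$ and $h_{j+1}=h_jf(h_j)$. If $h_1,\dots,h_L<1/2$, then $\cR$ converges and
\[
\beta^\top\cR(\beta\beta^\top)\beta=\prod_{j=1}^L\frac{1-h_j}{1-2h_j}=:\frac1{q_L(R)} .
\]
If $R<2/3$, this condition holds for all large $L$, and $q_L(R)\to(1-3R/2)^{2/3}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Products within one level.}
Fix $\ell\ge1$ and write $\Gamma'=\Gamma^{(\ell-1)}$. Let $P$ be the inclusion of the first $4^{\ell-1}$ coordinates in $\R^{4^\ell}$. Then
\[
\Gamma^{(\ell)}(x)=\begin{pmatrix}Y_x&D_x^\top\\-D_x&0\end{pmatrix},\qquad
Y_x=\begin{pmatrix}1&0\\0&0\end{pmatrix}\otimes\Gamma'(x),\qquad
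D_x=\begin{pmatrix}x_1&-x_2\\x_2&x_1\end{pmatrix}\otimes I .
\]
Direct multiplication gives
\[
N(x;e):=\Gamma^{(\ell)}(e)^{-1}\Gamma^{(\ell)}(x)
=\begin{pmatrix}Z&0\\ D_e^{-\top}(Y_x-Y_eZ)&Z^\top\end{pmatrix},
\qquad Z=D_e^{-1}D_x .
\]
For unit vectors $x$ and $e$, the block $Z$ is the rotation by the angle from $e$ to $x$.

Consider $N=N(x^1;e^1)\cdots N(x^a;e^a)$, with unit vectors as arguments. Its diagonal blocks are rotations. Its lower left block is a sum of $2a$ terms, each consisting of one factor $Y$ between two rotations. This has three consequences.
\begin{enumerate}
\item[(i)] $\|N\|\le C(1+a)$.
\item[(ii)] $P^\top NP=(\cos\vartheta)I$, where $\vartheta$ is the sum of the $a$ angles.
\item[(iii)] For a unit vector $x^0$, we have $P^\top\Gamma^{(\ell)}(x^0)NP=\Gamma'(z)$. Here $z$ is a linear combination of the $2a+1$ vectors $x^j,e^j$. Its coefficients have modulus at most one, do not depend on $\ell$, and depend only on the angles between these vectors.
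\end{enumerate}
For the last point, note that each coefficient is, up to sign, a product of two entries of rotations. Each of these rotations contains equally many factors $D_x$ and $D_e^{-1}$, or their transposes.

The vector $z$ extends multilinearly in $x^0,\dots,x^a$, and it rotates with its arguments. Sum $zz^\top$ over all choices of the $x^j$ among the two coordinate vectors, and average over independent uniform $e^j$. By multilinearity, any orthonormal basis gives the same sum. The result therefore commutes with rotations, so it equals $c_aI_2$ with $0\le c_a\le2^a(2a+1)^2$. Clearly $c_0=1$. For $a=1$,
\begin{equation}\label{eq:z1}
z=\langle e,x^1\rangle x^0+\langle e,x^0\rangle x^1-\langle e,x^0\rangle\langle e,x^1\rangle e .
\end{equation}
In the basis $(e,e^\perp)$, this vanishes for $x^0=x^1=e^\perp$ and is a unit vector in the other three cases. Hence $c_1=3/2$. Define $f(h)=\sum_ac_ah^a$.

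\medskip\noindent\textbf{Step 2: Removing one level.}
Let $\iota(X)=PXP^\top$ and $\iota^*(X)=P^\top XP$. For $h<1/2$, the series $\cB=\sum_a(h\cG_\ell\cS^{(\ell)})^a$ converges by (i). By (ii) and (iii),
\[
\iota^*\cB\iota=\Bigl(1+\frac12\sum_{a\ge1}(2h)^a\Bigr)\mathrm{id}=\frac{1-h}{1-2h}\,\mathrm{id},
\qquad
\iota^*\cS^{(\ell)}\cB\iota=f(h)\,\cS^{(\ell-1)} .
\]
Put $\cK_{\ell,h}=h\sum_{j\le\ell}\cG_j\cS^{(\ell)}$, and let $\cT'=h\sum_{j<\ell}\cG_j$ act on matrices of size $4^{\ell-1}$. Then $\cK_{\ell,h}=h\cG_\ell\cS^{(\ell)}+\iota\cT'\iota^*\cS^{(\ell)}$. Grouping consecutive factors of the first kind gives
\[
\sum_a\cK_{\ell,h}^a=\cB\sum_{b\ge0}\bigl(\iota\cT'\iota^*\cS^{(\ell)}\cB\bigr)^b .
\]
This converges whenever $\sum_b\cK_{\ell-1,hf(h)}^b$ does, and then
\[
\iota^*\Bigl(\sum_a\cK_{\ell,h}^a\Bigr)\iota=\frac{1-h}{1-2h}\sum_b\cK_{\ell-1,hf(h)}^b .
\]
Since $\cK_{L,R/L}=\cT\cS$ and $\cK_{0,h}=0$, induction proves the product formula.

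\medskip\noindent\textbf{Step 3: The limit in $L$.}
For $h_j\le1/4$ we have $1/h_{j+1}=1/h_j-3/2+O(h_j)$. Let $R<2/3$ and let $L$ be large. Induction gives $1/h_j\ge(1/R-3/2)L/2$ for $j\le L$. Hence $1/h_j=L/R-3j/2+O(1)$, with a constant independent of $L$. It follows that
\[
-\log q_L(R)=\sum_{j=1}^L\bigl(h_j+O(h_j^2)\bigr)\longrightarrow\int_0^1\frac{ds}{1/R-3s/2}=-\frac23\log\Bigl(1-\frac{3R}2\Bigr).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:res}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold and that $\cR$ converges. Let $w=\beta\otimes u_1$ and $M^+=\widehat M+\delta ww^\top$. Then $M^+$ is invertible with probability tending to one. With $y=\delta(M^+)^{-1}w$,
\[
\|(M^+)^{-1}\|=o_P(1),\qquad \delta(w^\top y-1)=O_P(1),\qquad \Tr(yy^\top)=\cR(\beta\beta^\top)+o_P(1).
\]
\end{lemma}

\begin{proof}
Let $M_0=\Delta+\sum_k\sqrt{n_k}\,\Gamma_k\otimes(\Sigma_k-I)+\delta ww^\top$. Its inverse is $G_0=\sum_iH_i\otimes u_iu_i^\top$. By construction and Lemma~\ref{lem:blocks},
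\begin{equation}\label{eq:G0}
\begin{gathered}
\|G_0\|\to0,\qquad \Tr(G_0XG_0^\top)\to\cT(X),\qquad \Tr(\Sigma_kG_0)=g_k,\\
\|(\Sigma_k-I)G_0\|_F^2+\|G_0(\Sigma_k-I)\|_F^2\le Cp/n,\qquad \delta G_0w=\delta G_0^\top w=w .
\end{gathered}
\end{equation}
List the $n_1+n_2$ observations in a fixed order. If the $t$th observation $x$ comes from source $k=k(t)$, put $\varepsilon=n_k^{-1/2}$ and
\[
M_t=M_{t-1}+\varepsilon\,(A_k\otimes xx^\top-\Gamma_k\otimes\Sigma_k),\qquad G_t=M_t^{-1}.
\]
The last of these matrices is $M^+$. Define
\[
\varphi_0(G)=\|G\|_4^4+\sum_k\|\Tr(\Sigma_kG)-g_k\|_F^4,
\qquad
\cD=\{G:\ \|G\|_F^2\le1+\tr\cR\cT(I),\ \varphi_0(G)\le1\}.
\]
By \eqref{eq:G0}, $\varphi_0(G_0)\to0$ and $G_0\in\cD$ for large $p$.

\medskip\noindent\textbf{Step 1: Adding one observation.}
Condition on the past, suppose that $G=G_{t-1}\in\cD$, and drop the index $k$. The matrix $G'=(M_{t-1}-\varepsilon\Gamma\Sigma)^{-1}$ satisfies
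\[
G'=G+\varepsilon G\Gamma\Sigma G+\varepsilon^2G\Gamma\Sigma G\Gamma\Sigma G+O(\varepsilon^3)
\]
in $\|\cdot\|_1$, since every correction contains at least two factors $G$. Let $\Omega_t$ be the event that
\[
\|Nx\|_F+\|x^\top N\|_F+\|x^\top Nx-\Tr(\Sigma N)\|_F\le\|N\|_F\log^2n
\]
for $N=G$, $G'-G$ and $G'-G-\varepsilon G\Gamma\Sigma G$. Gaussian quadratic forms have exponential tails, so $\Omega_t$ fails with probability at most $Ce^{-c\log^2n}$.

Put $Q=x^\top G'x$. On $\Omega_t$ we have $\|Q-g\|\le C\log^2n$. The definition of $A$ gives $A(I+\varepsilon QA)^{-1}=\Gamma(I+\varepsilon(Q-g)\Gamma)^{-1}$. By the Woodbury formula, $M_t$ is invertible on $\Omega_t$ and
\[
G_t=G'-\varepsilon\,G'x\,\Gamma\bigl(I+\varepsilon(Q-g)\Gamma\bigr)^{-1}x^\top G' .
\]
Let $V=\Gamma\otimes(xx^\top-\Sigma)$, so that $V^\top=-V$. Expanding on $\Omega_t$, we obtain in $\|\cdot\|_1$
\begin{equation}\label{eq:step}
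\begin{gathered}
G_t=G+\varepsilon\xi_t+\varepsilon^2\zeta_t+O(n^{-3/2+o(1)}),\\
\xi_t=-GVG,\qquad \zeta_t=G\bigl(VGV-\Gamma g\Gamma\otimes xx^\top\bigr)G .
\end{gathered}
\end{equation}
In $\zeta_t$, the matrices $x^\top Gx$ and $g$ occur only through their difference. Hence $\|\xi_t\|_1$ and $\|\zeta_t\|_1$ have bounded conditional moments of each order, and they are $n^{o(1)}$ on $\Omega_t$.

For a fixed matrix $N$, Wick's formula gives
\begin{equation}\label{eq:wick}
\begin{gathered}
\E\,(\tr NV)^2\le C\|N\|_F^2,\\
\E\,VNV^\top=\Gamma\Tr(\Sigma N)\Gamma^\top\otimes\Sigma+(\Gamma\otimes\Sigma)N^\sharp(\Gamma^\top\otimes\Sigma).
\end{gathered}
\end{equation}
In particular $\|\E\,VNV^\top\|\le C\|N\|_1$. Also $\E\xi_t=0$ and $\E\zeta_t=GDG$, where
\[
D=\Gamma(\Tr(\Sigma G)-g)\Gamma\otimes\Sigma+(\Gamma\otimes\Sigma)G^\sharp(\Gamma\otimes\Sigma),
\qquad \|D\|\le C\varphi_0(G)^{1/4}.
\]

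\medskip\noindent\textbf{Step 2: Summing the increments.}
Let $T$ be the first $t$ at which $\Omega_t$ fails or $G_t\notin\cD$. If there is none, let $T=n_1+n_2$. With probability tending to one, no $\Omega_t$ with $t\le T$ fails. The pathwise statements below are made on this event.

Let $\varphi$ be a polynomial of degree at most four whose derivatives at points of $\cD$ are at most $n^{o(1)}$ with respect to $\|\cdot\|_1$. All functions used below are of this kind, since $\delta=n^{o(1)}$. Define
\[
\cL_t\varphi=\varphi'(G)[GDG]+\tfrac12\E\,\varphi''(G)[\xi_t,\xi_t],\qquad G=G_{t-1}.
\]
Insert \eqref{eq:step} into Taylor's formula. The terms of order $\varepsilon^2$, centred at their conditional means, sum to a martingale of size $n^{-1/2+o(1)}$. Thus, uniformly in $t\le T$,
\begin{equation}\label{eq:ito}
\varphi(G_t)=\varphi(G_0)+\sum_{s\le t}n_{k(s)}^{-1/2}\varphi'(G_{s-1})[\xi_s]+\sum_{s\le t}n_{k(s)}^{-1}\cL_s\varphi+O_P(n^{-1/3}).
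\end{equation}
The first sum is a martingale. By Lenglart's inequality, it is uniformly $O_P(1)$, respectively $o_P(1)$, whenever the sum of its conditional variances is.

Suppose in addition that $\varphi\ge0$ and $\cL_t\varphi\le C\varphi$ on $\cD$. Let $\phi_t=\varphi(G_{t\wedge T})$, replaced by zero once some $\Omega_s$ with $s\le T$ fails. The same expansion bounds the conditional mean of $\phi_t$ by $(1+C/n)\phi_{t-1}+n^{-4/3}$. Taking $C\ge1$, the process $(1+C/n)^{-t}(\phi_t+n^{-1/3})$ is a nonnegative supermartingale. Therefore
\begin{equation}\label{eq:gron}
\max_{t\le T}\varphi(G_t)=O_P\bigl(\varphi(G_0)+n^{-1/3}\bigr).
\end{equation}

\medskip\noindent\textbf{Step 3: Norm bounds.}
We check that $\cL_t\varphi_0\le C\varphi_0$ on $\cD$. For $\|G\|_4^4$, the first derivative contributes at most $C\|G\|_4^4\|D\|\|G\|$. The second derivative consists of terms $\pm\E\tr(VN_1VN_2)$. Here $N_1,N_2$ are products of $G$ and $G^\top$, with two and four factors or with three factors each. By \eqref{eq:wick} and H\"older's inequality, each term is at most
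\[
C\|N_1\|_1\|N_2\|_1\le C\|G\|_F^2\|G\|_4^4 .
\]
For $b=\|\Tr(\Sigma_lG)-g_l\|_F$, the function $b^4$ contributes at most $C(b^3\|D\|+b^2\|G\|^2)\le C\varphi_0$. So \eqref{eq:gron} applies, and
\[
\kappa:=\max_{t\le T}\varphi_0(G_t)^{1/4}=o_P(1),\qquad \max_{t\le T}\|G_t\|\le\kappa .
\]

Next, for a fixed matrix $W$,
\[
\cL_t\|WG\|_F^2=2\langle WG,WGDG\rangle+\E\|WGVG\|_F^2\le C\|WG\|_F^2,
\]
and likewise for $\|GW\|_F^2$. Put $y_t=\delta G_tw$ and $\tilde y_t=\delta G_t^\top w$. From \eqref{eq:G0} and \eqref{eq:gron}, uniformly in $t\le T$,
\begin{equation}\label{eq:apriori}
|y_t|+|\tilde y_t|=O_P(1),\qquad \|(\Sigma_k-I)G_t\|_F+\|G_t(\Sigma_k-I)\|_F=o_P(1).
\end{equation}

Now apply \eqref{eq:ito} to $\varphi(G)=\delta^2w^\top Gw$. The martingale increments are $-\varepsilon\tilde y_{t-1}^\top Vy_{t-1}$, with conditional variances at most $C\varepsilon^2|\tilde y_{t-1}|^2|y_{t-1}|^2$. The drift is $\cL_t\varphi=\tilde y_{t-1}^\top Dy_{t-1}$. Hence $\delta(w^\top y_T-1)=O_P(1)$.

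\medskip\noindent\textbf{Step 4: The limiting equations.}
Let $\cT_t(X)=\Tr(G_tXG_t^\top)$ and $\cS_k(X)=\Gamma_kX\Gamma_k^\top$. Let $N_t$ denote either $G_tXG_t^\top$ or $y_ty_t^\top$. In both cases $\max_{t\le T}\|N_t\|_1=O_P(1)$. Apply \eqref{eq:ito} to the entries of $\Tr(WN_t)$, for $W\in\{I,\Sigma_1,\Sigma_2\}$.

Write $G=G_{t-1}$ and $N=N_{t-1}$. The martingale increment has conditional variance at most $C\varepsilon^2\|G\|^2\|N\|_F^2$, so the martingale is $o_P(1)$. The drift is
\[
\Tr\bigl(W(GDN+ND^\top G^\top)\bigr)+\Tr\bigl(WG\,\E[VNV^\top]\,G^\top\bigr).
\]
The first term is $O(\kappa\|N\|_1)$, and so is the contribution of $N^\sharp$ in \eqref{eq:wick}. By \eqref{eq:apriori}, the rest equals $\cT_{t-1}\cS_k(\Tr(\Sigma_kN))+o_P(1)$. Up to $o_P(1)$, neither this drift nor the initial value depends on $W$. It follows that $\Tr(\Sigma_kN_t)=\Tr N_t+o_P(1)$, and that, uniformly in $t\le T$,
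\begin{equation}\label{eq:ric}
\Tr N_t=\Tr N_0+\sum_{s\le t}n_{k(s)}^{-1}\,\cT_{s-1}\cS_{k(s)}(\Tr N_{s-1})+o_P(1).
\end{equation}

Put $\bar\cS_t=\sum_{s\le t}n_{k(s)}^{-1}\cS_{k(s)}$ and $\cR_t=\sum_a(\cT\bar\cS_t)^a$. These series are dominated by $\cR$, and the last one equals $\cR$. They satisfy
\[
\cR_t-\cR_{t-1}=n_{k(t)}^{-1}\,\cR_{t-1}\cT\cS_{k(t)}\cR_{t-1}+O(n^{-2}).
\]
The maps $\cT_t$ are bounded for $t\le T$. Apply the discrete Gronwall inequality to \eqref{eq:ric}, first for $G_tXG_t^\top$ and then for $y_ty_t^\top$. This gives, uniformly in $t\le T$,
\[
\cT_t=\cR_t\cT+o_P(1),\qquad \Tr(y_ty_t^\top)=\cR_t(\beta\beta^\top)+o_P(1).
\]
In particular $\|G_T\|_F^2=\tr\cT_T(I)\le\tr\cR\cT(I)+o_P(1)$. Since also $\kappa=o_P(1)$, we have $G_T\in\cD$ with probability tending to one. Then $T=n_1+n_2$, and all three claims follow.
\end{proof}

In the next two lemmas there may be any fixed number $K$ of Gaussian sources, each with sample size of order $n$. Offsets $d_i\in\R^K$ are defined as before. Let $F$ be a positive semidefinite $p\times p$ matrix of trace one, computed from the data. Assume that $F$ is \emph{equivariant}: multiplying all observations by an orthogonal matrix $O$ replaces $F$ by $OFO^\top$. Its mean $\bar F(\Sigma)$ is a smooth function of $\Sigma=(\Sigma_1,\dots,\Sigma_K)$. It is defined for all positive definite tuples, commuting or not, and $\bar F(O\Sigma O^\top)=O\bar F(\Sigma)O^\top$.

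For $x\in\R^K$ and $a\ne b$, let $E_{ab}(x)$ be the tuple with components $x_kn_k^{-1/2}(u_au_b^\top+u_bu_a^\top)$. A \emph{path} is a sequence $\gamma=(i_0,\dots,i_j)$ of distinct indices. We associate with it a tensor that has one slot for each edge:
\[
\Phi(\gamma)[x^1,\dots,x^j]
=u_{i_0}^\top\,\bar F^{(j)}(\Sigma)\bigl[E_{i_0i_1}(x^1),\dots,E_{i_{j-1}i_j}(x^j)\bigr]\,u_{i_j}.
\]
Here $\bar F^{(j)}$ is the $j$th derivative at the true covariance matrices. We write $|\Phi(\gamma)|$ for the Euclidean norm of the tensor, and $\gamma\setminus a$ for the path with the vertex $a$ deleted.

\begin{lemma}\label{lem:path}
Let $a,b$ be adjacent vertices of $\gamma$. Let $\Phi(\gamma)[x]_{ab}$ be the tensor obtained by inserting $x$ in the slot of their edge. Then
\[
\Phi(\gamma)[d_b-d_a]_{ab}=\Phi(\gamma\setminus a)-\Phi(\gamma\setminus b),
\]
where the remaining slots are matched in order.
\end{lemma}

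\begin{proof}
In the definition of $\Phi(\gamma)$, omit the derivative along the edge $ab$. The resulting expression contains each of the vectors $u_a$ and $u_b$ exactly once. It is unchanged if $\Sigma$ and all the vectors $u_i$ in it are rotated together.

Rotate by $\exp(tJ)$, where $J=u_au_b^\top-u_bu_a^\top$, and differentiate at $t=0$. The derivative of $\Sigma$ is $J\Sigma-\Sigma J=E_{ab}(d_b-d_a)$, which contributes the left side of the claim. Since $Ju_a=-u_b$, the occurrence of $u_a$ contributes $-\Phi(\gamma\setminus a)$. Since $Ju_b=u_a$, the occurrence of $u_b$ contributes $\Phi(\gamma\setminus b)$. The other vectors do not move, so these three terms sum to zero.
\end{proof}

\begin{lemma}\label{lem:bessel}
Let $I\ni1$ be an index set with $\max_k\max_{i\in I}|\lambda_{ki}-1|\to0$. Consider paths in $I$ with at most $L$ edges, where $L$ is fixed. Then
\[
\sum_{\gamma\text{ ending at }1}|\Phi(\gamma)|^2\le(1+o(1))\,\E\,u_1^\top Fu_1,
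\qquad
\sum_{\text{all }\gamma}|\Phi(\gamma)|^2\le1+o(1).
\]
\end{lemma}

\begin{proof}
Let $\Lambda_B$ be the likelihood ratio of the covariance matrices $\Sigma_k+n_k^{-1/2}B_k$ to the true ones. For small symmetric $B_k$ and $B_k'$, Gaussian integration gives
\begin{align*}
\E\,\Lambda_B\Lambda_{B'}
&=\prod_k\det\bigl(I_p-n_k^{-1}\Sigma_k^{-1}B_k\Sigma_k^{-1}B_k'\bigr)^{-n_k/2}\\
&=\exp\Bigl\{\sum_k\sum_{s\ge1}\frac{n_k^{1-s}}{2s}\tr\bigl(\Sigma_k^{-1}B_k\Sigma_k^{-1}B_k'\bigr)^s\Bigr\}.
\end{align*}
Write $B_k=\sum_{i<l}t_{k,il}(u_iu_l^\top+u_lu_i^\top)$, and similarly for $B_k'$. Fix two endpoints $a,b$. Given a path from $a$ to $b$ and a source for each of its edges, differentiate $\Lambda_B$ at zero once in each corresponding variable. Call the result a score. The $L^2$ inner product of this score with $u_a^\top Fu_b$ is the corresponding entry of $\Phi(\gamma)$.

The Gram matrix of the scores is obtained by differentiating the display. Each trace is a sum over closed walks that alternate between edges of $B$ and edges of $B'$. Thus, in every monomial, each vertex meets equally many edges of the two kinds. Scores with different vertex sets are therefore orthogonal, and the Gram matrix is block diagonal with blocks of bounded size. The terms with $s\ge2$ change its entries by $O(1/n)$. The term with $s=1$ is
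\[
\sum_k\sum_{i<l}\frac{t_{k,il}\,t'_{k,il}}{\lambda_{ki}\lambda_{kl}} .
\]
So every block is the identity plus a uniform $o(1)$. By Bessel's inequality,
\[
\sum_{\gamma\text{ from }a\text{ to }b}|\Phi(\gamma)|^2\le(1+o(1))\,\E(u_a^\top Fu_b)^2 .
\]
Sum over the endpoints, and use $F^2\preceq F$ and $\tr F=1$.
\end{proof}

\begin{lemma}\label{lem:iid}
In the setting of Corollary~\ref{cor} and in the original units, fix the target's eigenvalue pair at a continuity point $\lambda$ of $\rho$ with $\rho(\lambda)>0$. Then Assumption~\ref{a3} holds in probability, with $R=\pi\lambda_1\lambda_2\rho(\lambda)/\alpha$.
\end{lemma}

\begin{proof}
The points $d_2,\dots,d_p$ are independent and lie in a disc of radius $C\sqrt n$. Their intensity is at most $C/\log p$ everywhere. It equals $(R+o(1))/(\pi\log p)$ uniformly on the disc of radius $\sqrt p$. With probability tending to one, none of them lies in the unit disc.

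Let $\psi$ be bounded and continuous, and consider $\sum_{|d_i|>1}|d_i|^{-2}\psi(s_i,e_i)$. In polar coordinates its mean is
\[
\frac{R}{\pi\log p}\int_1^{\sqrt p}\!\!\int_0^{2\pi}\psi\Bigl(\frac{2\log t}{\log p},\vartheta\Bigr)\,d\vartheta\,\frac{dt}t+o(1)
=\frac R{2\pi}\int_0^1\!\!\int_0^{2\pi}\psi(s,\vartheta)\,d\vartheta\,ds+o(1),
\]
because radii above $\sqrt p$ contribute $O(\log\log p/\log p)$. Its variance is at most $(C/\log p)\int_1^\infty t^{-3}\,dt$, which tends to zero.
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}

Rotating the data by $O$ conjugates $\widehat M$ by $I_m\otimes O$, so it suffices to treat one $U$. By Lemma~\ref{lem:rec}, $\cR$ converges for all large $L$, and also for $L=1$ if $R<1/2$. Take $y$ from Lemma~\ref{lem:res}. Then
\[
|\widehat My|=\delta\,|1-w^\top y|=O_P(1).
\]
The matrices $\widehat M$ and $M^+$ agree on $w^\perp$. Hence the second smallest singular value of $\widehat M$ is at least $1/\|(M^+)^{-1}\|$, which diverges in probability. It follows that $y$ is within $o_P(1)$ of a multiple of the singular vector chosen in Step~3 of Section~\ref{sec:est}.

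Let $y^{(1)}$ consist of the first $p$ coordinates of $y$. By Lemmas~\ref{lem:rec} and~\ref{lem:res}, in probability,
\[
\langle y^{(1)},u_1\rangle=w^\top y\to1,\qquad
|y^{(1)}|^2=\beta^\top\Tr(yy^\top)\beta\to1/q_L(R).
\]
Thus $\langle\hat u^{(L)},u_1\rangle^2\to q_L(R)$.

The coefficients of $\widehat M$ are $O(\sqrt n)$, and $\|S_k\|=O_P(1)$. So some matrix on the grid of Section~\ref{sec:list} differs from $\widehat M$ by $O_P(1/n)$ in operator norm. The preceding argument applies to that matrix as well, which proves the claim for $\mathcal V_L$. The value of $q_1(R)$ and the limit of $q_L(R)$ are given by Lemma~\ref{lem:rec}.\qed

\subsection{Proof of Theorem~\ref{th2}}

\noindent\textbf{Step 1: Reduction from a list to one vector.}
Let $N$ be the bound on the size of the list, and put $\omega=\log(pN)=p^{o(1)}$. Give the statistician a third, conditionally independent sample of size $n$ from
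\[
N\bigl(0,(1-\theta)I+\theta u_1u_1^\top\bigr),\qquad \theta=\omega/\sqrt n .
\]
By chi-square tail bounds and a union bound,
\[
\E\max_{v\in\mathcal V}\bigl|v^\top S_3v-(1-\theta)-\theta\langle v,u_1\rangle^2\bigr|\le C\sqrt{\omega/n}=o(\theta).
\]
So the element $\hat u$ of $\mathcal V$ that maximizes $v^\top S_3v$ loses only $o(1)$ in expected squared overlap. It suffices to bound $\bar q=\E\langle\hat u,u_1\rangle^2$.

From now on $K=3$. For $i\ge2$ the offset $d_i$ gains the third coordinate $-\omega$, and $e_i$ denotes its new direction. We keep the original scales $s_i$. When $s_i$ is bounded away from zero, the new coordinate changes $|d_i|$ by a factor $1+o(1)$ and $e_i$ by $o(1)$.

\medskip\noindent\textbf{Step 2: Symmetrization.}
Write $X$ for all the data, and average over Haar measure:
\[
F(X)=\int O^\top\hat u(OX)\,\hat u(OX)^\top O\,dO .
\]
This matrix is equivariant and positive semidefinite, and it has trace one. For every fixed $U$, we have $\E\,u_1^\top Fu_1=\bar q$. We fix $U$ and use the tensors $\Phi$ associated with $F$. The path consisting of the single vertex $1$ has $\Phi=\bar q$.

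\medskip\noindent\textbf{Step 3: Separated bands of scales.}
Fix $L\ge1$ and $\eta\in(0,1/2)$, and put $h=(1-2\eta)R/L$. Define $I_0=\{1\}$ and
\[
I_\ell=\{i\ge2:\ \ell-1+\eta\le Ls_i\le\ell-\eta\},\qquad 1\le\ell\le L .
\]
Lemma~\ref{lem:bessel} applies to the union of these sets. By Assumption~\ref{a3},
\begin{equation}\label{eq:band}
\sum_{b\in I_\ell}\frac1{|d_b|^2}\to h,\qquad
\sum_{b\in I_\ell}\frac{e_be_b^\top}{|d_b|^2}\to\frac h2\operatorname{diag}(1,1,0).
\end{equation}
Write $I_{<\ell}=I_0\cup\dots\cup I_{\ell-1}$. Since $\sum_{i\ge2}|d_i|^{-2}$ is bounded, $|I_{<\ell}|\le1+C\max_{a\in I_{<\ell}}|d_a|^2$. Therefore, for $b\in I_\ell$,
\begin{equation}\label{eq:sep}
|I_{<\ell}|+\max_{a\in I_{<\ell}}|d_a|^2\le Cp^{-\eta/L}\,|d_b|^2 .
\end{equation}

Let $\mathcal P_{\ell,j}$ be the set of paths with $j$ edges that end at $1$ and whose other vertices lie in distinct bands among $I_1,\dots,I_\ell$. The bands may occur in any order. Put
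\[
W_{\ell,j}=\sum_{\gamma\in\mathcal P_{\ell,j}}|\Phi(\gamma)|^2 .
\]
Then $W_{\ell,0}=\bar q^{\,2}$, and Lemma~\ref{lem:bessel} gives
\begin{equation}\label{eq:total}
\sum_{j=0}^LW_{L,j}\le\bar q+o(1).
\end{equation}

\medskip\noindent\textbf{Step 4: Inserting a vertex.}
We claim that, for $j\ge1$,
\begin{equation}\label{eq:insert}
W_{\ell,j}\ge W_{\ell-1,j}+h\Bigl(1+\frac32(j-1)\Bigr)W_{\ell-1,j-1}-o(1).
\end{equation}
Each $\gamma\in\mathcal P_{\ell,j}\setminus\mathcal P_{\ell-1,j}$ arises in exactly one way by inserting a vertex $b\in I_\ell$ into a path $\gamma'\in\mathcal P_{\ell-1,j-1}$. The vertex goes either before the first vertex of $\gamma'$ or inside one of its $j-1$ edges. For each neighbour $a$ of $b$ in $\gamma$, Lemma~\ref{lem:path} gives
\begin{equation}\label{eq:contr}
\Phi(\gamma)[e_b]_{ab}=-\frac{\Phi(\gamma')}{|d_b|}+\frac{\Phi(\gamma\setminus a)+\Phi(\gamma)[d_a]_{ab}}{|d_b|}.
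\end{equation}
A given path equals $\gamma\setminus a$ for at most $2|I_{<\ell}|$ such pairs $(\gamma,a)$. By \eqref{eq:sep} and the second bound of Lemma~\ref{lem:bessel}, the squared norms of the last term in \eqref{eq:contr} sum to $O(p^{-\eta/L})$. The squared norms of the left side have a bounded sum. We may therefore drop the last term in the sums below, at a total cost of $o(1)$.

If $b$ is the first vertex, then $|\Phi(\gamma)|^2\ge|\Phi(\gamma)[e_b]_{ab}|^2$. By \eqref{eq:band} and \eqref{eq:contr}, these paths contribute at least $hW_{\ell-1,j-1}-o(1)$.

Now let $b$ be inserted inside an edge. Display only the two slots of $\Phi(\gamma)$ next to $b$, and let $\Pi_b=I-e_be_b^\top$. By orthogonal decomposition,
\[
|\Phi(\gamma)|^2\ge|\Phi(\gamma)[e_b,\,\cdot\,]|^2+|\Phi(\gamma)[\Pi_b\,\cdot\,,e_b]|^2 .
\]
Apply \eqref{eq:contr} to both neighbours of $b$. The right side becomes
\[
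\frac{2|\Phi(\gamma')|^2-|\Phi(\gamma')[e_b]|^2}{|d_b|^2},
\]
where $e_b$ is inserted in the slot of the divided edge. By \eqref{eq:band}, the sum over $b$ is at least $(2h-h/2-o(1))|\Phi(\gamma')|^2$, uniformly in $\gamma'$. Summing over $\gamma'$ and its $j-1$ edges proves \eqref{eq:insert}.

\medskip\noindent\textbf{Step 5: Summation.}
Induction on $\ell$ in \eqref{eq:insert}, using Pascal's rule, gives
\[
W_{L,j}\ge\bar q^{\,2}\binom Ljh^j\prod_{a=0}^{j-1}\Bigl(1+\frac{3a}2\Bigr)-o(1).
\]
Let $q_*=\limsup\bar q$, and suppose that $q_*>0$. Insert this bound into \eqref{eq:total}. Let $p\to\infty$ along a subsequence that attains $q_*$, then let $\eta\to0$, and finally let $L\to\infty$. Fatou's lemma yields
\[
\frac1{q_*}\ge\sum_{j\ge0}\frac{R^j}{j!}\prod_{a=0}^{j-1}\Bigl(1+\frac{3a}2\Bigr).
\]
This binomial series equals $(1-3R/2)^{-2/3}$ for $R<2/3$ and diverges for $R\ge2/3$. Hence $q_*\le q(R)$.

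The infimum over $U$ is at most the Haar average, so $\limsup q_p\le q(R)$. For $R<2/3$, Theorem~\ref{th1} gives $\liminf q_p\ge q_L(R)$ for all large $L$. Thus $q_p\to q(R)$.\qed

\subsection{Proof of Corollary~\ref{cor}}

The $p$ estimators can be optimized separately. By exchangeability, the left side is the expected optimal squared overlap for $u_1$. Condition on the eigenvalue pair $\lambda$ of this feature. For $\rho$-almost every $\lambda$, Lemma~\ref{lem:iid} shows that every subsequence has a further subsequence along which Assumption~\ref{a3} holds almost surely. By Theorems~\ref{th1} and~\ref{th2}, the optimal overlap given all the eigenvalues converges in probability to $q(\pi\lambda_1\lambda_2\rho(\lambda)/\alpha)$. Bounded convergence completes the proof.\qed

\end{document}
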